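# Inference on Time-Varying Parameters of Various Smoothness in Linear Models without Undersmoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishi (2024) proves that the kernel estimator of a time-varying parameter (TVP) of smoothness $\alpha$ is asymptotically normal about the true value when the bandwidth $h$ is of smaller polynomial order than $T^{-1/(2\alpha+1)}$. The rate-optimal bandwidth is therefore excluded. We extend the theory to that bandwidth and determine how much further it can go. First, we estimate the distribution of the $t$-ratio over a shrinking window of dates by deconvolution. The resulting intervals have optimal-rate length and asymptotically exact coverage over the window, with no model for the path and no bound on its Hölder constant. For paths with stationary increments, including the random walk, coverage is exact at a prespecified date. Second, if the window spans about $M$ bandwidths, exact critical values exist if and only if $Th^{2\alpha+1}=o((\log M)^{2\alpha})$. Undersmoothing is the case of bounded $M$. Third, under a roughness condition, a data-driven bandwidth gives exact coverage and the optimal rate when $\alpha$ is unknown. The non-negligible part of the path must be independent of the regressors and errors, and we show that this requirement cannot be dropped.

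## 1 Introduction

Consider the regression with changing coefficients
$$y_t=x_t'\beta_{T,t}+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$
in which $x_t\in\mathbb R^p$ is observed and the path $\beta_{T,t}$ may be deterministic or random.

Kernel estimation of (1) goes back to Robinson (1989). Cai (2007) treats differentiable paths, and Giraitis, Kapetanios and Yates (2014) treat paths of random-walk type. Nishi (2024) unifies these cases through a smoothness index $\alpha$. His Theorem 1 shows that the estimation error is an asymptotically normal term of order $(Th)^{-1/2}$ plus a smoothing error of order $O_p(h^\alpha)$. A centered normal limit follows for $h=cT^\gamma$ with $-1<\gamma<-1/(2\alpha+1)$. At the endpoint, which gives the best rate $T^{-\alpha/(2\alpha+1)}$, the theorem supplies no critical value. Since the path need not be differentiable, there is no bias formula to estimate, and Nishi leaves the treatment of the bias open.

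Existing remedies need more information or are conservative. Robust bias correction (Calonico, Cattaneo and Farrell, 2018) uses additional derivatives. Bias-aware intervals (Armstrong and Kolesár, 2020) use a known Hölder constant. Limit theorems at the optimal bandwidth for spot volatility (Figueroa-López and Li, 2020) use an Itô or Gaussian model for the path. Another literature, begun by Wahba (1983) and Nychka (1988), measures coverage across locations. Within it, Hall and Horowitz (2013) and Cai, Low and Ma (2014) obtain lower bounds on coverage without undersmoothing.

The closest work to ours is Armstrong, Kolesár and Plagborg-Møller (2022). They observe that average coverage depends only on the distribution of the normalized biases, and they guard against the worst distribution with given moments. We estimate the distribution itself. Nonparametric estimates of a mixing distribution have been used for intervals in the normal means model (Kim and Sen, 2026; Xie, 2026). There each target has an unbiased Gaussian measurement. Here the measurement must be built by smoothing dependent data, and the conflict between its bias and its noise determines which bandwidths can be used.

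The paper makes three contributions. The first is a limit theory that includes the optimal bandwidth. We take a window of $N$ dates, put $M=2+N/(Th)$, and construct a critical value for which the fraction of dates covered converges to the nominal level (Theorem 1). At the optimal bandwidth, $M$ may diverge arbitrarily slowly, so the window need be barely longer than the support of the kernel. The moment and dependence conditions are Nishi's. If the path has stationary increments, coverage is also exact at a given date (Corollary 1), even when the $t$-ratio has a non-Gaussian limit or no limit.

The second contribution is a necessary and sufficient bandwidth condition (Theorem 2). Exact critical values exist over the class of paths of smoothness $\alpha$ if and only if
$$Th^{2\alpha+1}=o\big((\log M)^{2\alpha}\big).\tag{2}$$
For a single date this is undersmoothing. Outside the undersmoothing range we require the path to be independent of the regressors and errors, as every deterministic path is. Proposition 1 shows that, without some such restriction, the distribution of the $t$-ratio is not identified.

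The third contribution is a bandwidth rule that does not use $\alpha$. For paths that really have roughness $\alpha$, it attains exact coverage and length $O_p(T^{-\alpha/(2\alpha+1)})$, with no logarithmic loss (Theorem 3).

Two devices are borrowed. Removing Gaussian noise from a pilot estimator in the Fourier domain comes from deconvolution (Fan, 1991) and from work on nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999). Butucea, Mougeot and Tribouley (2007) use it with a capped variance estimate, as we do. Lower bounds based on two priors with matching moments are used by Lepski et al. (1999) and Han, Jiao and Mukherjee (2020). The logarithm in (2) has the same origin as the one in their rates.

Section 2 recalls the smoothness classes. Section 3 contains the limit theory, Section 4 treats bandwidth selection, and Section 5 concludes. Appendix A proves the positive results and Appendix B the impossibility results.

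**Notation:** $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_\nu$ the $L_\nu$ norm, and $\|\cdot\|_\infty$ the supremum norm of a function. $\Phi$ is the standard normal distribution function and $\mathrm i=\sqrt{-1}$. Limits are taken as $T\to\infty$. We write $n=Th$ and $\Lambda=Th^{2\alpha+1}$.

## 2 Smoothness of Time-Varying Parameters

For a kernel $K$ and a half-width $k>0$, put
$$K^k_{tj}=\frac1kK\Big(\frac{t-j}k\Big),\qquad \hat\Omega_t^k=\sum_jK^k_{tj}x_jx_j',\qquad \hat\beta_t^k=(\hat\Omega_t^k)^{-1}\sum_jK^k_{tj}x_jy_j .$$
The local constant estimator with bandwidth $h$ is $\hat\beta_t=\hat\beta_t^n$. For an array $f$, let $\omega_t(a;f)=\max_{|j-t|\le a}\|f_j-f_t\|$.

**Definition 1** (Nishi, 2024). An array $\beta_{T,t}=O_p(1)$ is *type-a* $\mathrm{TVP}(\alpha)$, $\alpha>0$, if
$$\omega_t(a_T;\beta)=O_p((a_T/T)^\alpha)$$
for all integers $a_T\to\infty$ with $a_T=o(T)$ and all dates $t$. It is *type-b* $\mathrm{TVP}(\alpha)$ if the bound is $O_p(T^{-\alpha})$.

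Here and below, dates may depend on $T$. A stochastic order that holds along every sequence of dates holds uniformly in the date.

**Example 1** (Hölder functions). If $\beta_{T,t}=\beta(t/T)$ and $\beta(\cdot)$ is Hölder continuous with exponent $\alpha\le1$, the path is type-a $\mathrm{TVP}(\alpha)$.

**Example 2** (Random walks and fractional paths). The walk $T^{-1/2}\sum_{i\le t}u_i$, with centered i.i.d. steps of finite nonsingular variance, is type-a $\mathrm{TVP}(1/2)$. For $p=1$ and symmetric stable steps of index $1/\alpha\in(0,2)$, the walk $T^{-\alpha}\sum_{i\le t}u_i$ is type-a $\mathrm{TVP}(\alpha)$ by Lévy's maximal inequality. By self-similarity, so is a vector of independent fractional Brownian motions of Hurst index $\alpha\in(0,1)$, sampled at $t/T$. All these paths have strictly stationary increments.

**Example 3** (Breaks and thresholds). A structural break or threshold effect of size $T^{-\alpha}$ is type-b $\mathrm{TVP}(\alpha)$. A break of fixed size belongs to neither class, but Theorem 1 allows it.

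## 3 Asymptotics

### 3.1 Assumptions

**Assumption 1.** $K\ge0$ is Lipschitz on $[-1,1]$, vanishes elsewhere, and integrates to one.

**Assumption 2.**

(a) For some $r>2$, $\{(x_t',\varepsilon_t)\}$ is bounded in $L_{2r}$ and is $L_2$-near-epoch dependent of size $-(r-1)/(r-2)$, with bounded constants, on a strong mixing sequence of size $-r/(r-2)$.

(b) $\xi_t=x_t\varepsilon_t$ has mean zero and is serially uncorrelated.

(c) The eigenvalues of $Q_t=E[x_tx_t']$ and $S_t=E[\xi_t\xi_t']$ are bounded away from zero.

Size $-a$ means decay at a polynomial rate with exponent strictly greater than $a$ (Davidson, 1994). Parts (a) and (b) are Nishi's. Part (c) replaces his requirement that local averages of these matrices converge to positive definite limits.

**Assumption 3.** The window $I$ consists of $N\ge1$ consecutive dates in $[n+1,T-n]$. For some $\delta>0$, $T^\delta\le n\le T^{1-\delta}$ and $N\le T^{1-\delta}$.

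This admits every $h=cT^\gamma$ with $\gamma\in(-1,0)$. Recall that $M=2+N/n$.

**Assumption 4.** $\beta_{T,t}=\beta^\circ_{T,t}+\mu_{T,t}+g_{T,t}$, where:

(a) $\beta^\circ$ is type-a $\mathrm{TVP}(\alpha)$, $\mu$ is piecewise constant with $O_p(1)$ breaks of any size, and $(\beta^\circ,\mu)$ is independent of $\{(x_t',\varepsilon_t)\}$;

(b) $\sqrt n\max_{t\in I}\omega_t(n;g)=O_p(T^{-\delta})$.

The component $g$ may depend on everything else in any way. We write $\theta=\beta^\circ+\mu$.

### 3.2 The distribution of the $t$-ratio

Fix a vector $v\ne0$ and a level $q\in(0,1)$. For half-widths $k$ and $l$, define
$$\hat\sigma_t^{kl}=\sum_jK^k_{tj}K^l_{tj}\,\{v'(\hat\Omega_t^k)^{-1}x_j\}\{v'(\hat\Omega_t^l)^{-1}x_j\}\,(y_j-x_j'\hat\beta_t)^2 .$$
The standard error is $\hat s_t=(\hat\sigma_t^{nn})^{1/2}$. The $t$-ratio and its empirical distribution over the window are
$$\tau_t=\frac{v'(\hat\beta_t-\beta_{T,t})}{\hat s_t},\qquad F^e(z)=\frac1N\sum_{t\in I}1\{\tau_t\le z\}.$$
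Neither is observable. We estimate $F^e$ as follows.

**Algorithm 1.** Choose $\lambda\ge1$. Put $m=n/\lambda$, $U=(\lambda^{-1}\log M)^{1/4}$ and $\bar z=\exp(\sqrt{\log M})$.

1. For $t\in I$, compute
$$D_t=\frac{v'(\hat\beta_t^n-\hat\beta_t^m)}{\hat s_t},\qquad \hat V_t=\frac{\hat\sigma_t^{nn}-2\hat\sigma_t^{nm}+\hat\sigma_t^{mm}}{\hat s_t^2}.$$
2. For $|z|\le\bar z$, set
$$\hat F(z)=\frac1N\sum_{t\in I}\Psi\big(z-D_t,\min\{\hat V_t,\lambda U\}\big),\qquad \Psi(y,V)=\frac12+\frac1\pi\int_0^U\frac{\sin uy}{u}\,e^{u^2(V-1)/2}\,du .$$
For $|z|>\bar z$, set $\hat F(z)=1\{z>0\}$.
3. Let $\hat c=\inf\{c\ge0:\hat F(c)-\hat F(-c)\ge1-q\}$ and $\mathrm{CI}_t=[v'\hat\beta_t\pm\hat c\,\hat s_t]$.

If a statistic is undefined because of a singular matrix or a zero denominator, we set it to zero. An undefined interval is taken to be $\mathbb R$.

To explain the algorithm, let $\Omega_t^k=E\hat\Omega_t^k$ and $w^k_{tj}=K^k_{tj}(\Omega_t^k)^{-1}v$, and define
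$$s_t^2=\sum_jw_{tj}^{n\prime}S_jw_{tj}^n,\qquad B_t^k=\sum_jw_{tj}^{k\prime}Q_j(\theta_j-\theta_t),\qquad b_t=\frac{B_t^n}{s_t},\qquad \bar F(z)=\frac1N\sum_{t\in I}\Phi(z-b_t).$$
Given $\theta$, the ratio $\tau_t$ is roughly $N(b_t,1)$. The contrast $D_t$ is roughly normal with the same mean and a variance of order $\lambda$, so it says little about any single $b_t$. However, if $D\sim N(b,V)$, then $E\Psi(z-D,V)=\Psi(z-b,0)$, which is close to $\Phi(z-b)$. Averaging over the window removes the noise.

**Theorem 1.** *Suppose Assumptions 1–4 hold, $1\le\lambda=o(\log M)$, and*
$$Th^{2\alpha+1}=o(\lambda^{2\alpha}).\tag{3}$$
*Condition (3) is not needed if $\beta^\circ=0$. Then*
$$\|\hat F-\bar F\|_\infty+\|F^e-\bar F\|_\infty\xrightarrow{p}0\tag{4}$$
*and*
$$\frac1N\sum_{t\in I}1\{v'\beta_{T,t}\in\mathrm{CI}_t\}\xrightarrow{p}1-q.\tag{5}$$
*In particular, (4) and (5) hold for $h=cT^{-1/(2\alpha+1)}$ with any $c>0$, any $M\to\infty$ and $\lambda=\sqrt{\log M}$. In that case $\hat c=O_p(1)$, and $\mathrm{CI}_t$ has length $O_p(T^{-\alpha/(2\alpha+1)})$ at every $t\in I$ that, with probability tending to one, has no break of $\mu$ within distance $n$.*

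**Remark 1.** Take any path and bandwidth for which Nishi's Theorem 1 gives a centered limit, and let $M\to\infty$ with $M=T^{o(1)}$. For $t,t_1\in I$ we have $\omega_t(n;\beta)\le2\omega_{t_1}(N+n;\beta)$, so the whole path satisfies Assumption 4(b) for small $\delta$. No independence is then required, $\bar F=\Phi$, and $\hat c\xrightarrow{p}\Phi^{-1}(1-q/2)$. Moreover, $\tau_t\xrightarrow{d}N(0,1)$ at each date by (A.5) below. Thus the usual interval is recovered in all those cases.

For the paths of Example 2, no averaging over dates is needed in the conclusion.

**Corollary 1.** *In Theorem 1, let $Q_t$ and $S_t$ be constant and let $\mu=g=0$. Suppose $\beta^\circ=\beta^*+f$, where $\beta^*$ has strictly stationary increments for each $T$, and $f$ is nonrandom with $\sqrt n\max_t\omega_t(n;f)\to0$. Let $t_0/T$ converge to a point of $(0,1)$. Draw $J$ uniformly from $\{1,\dots,N\}$, independently of everything else, and take*
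$$I=\{t_0-J+1,\dots,t_0-J+N\}.\tag{6}$$
*Then $P(v'\beta_{T,t_0}\in\mathrm{CI}_{t_0})\to1-q$. If the increments of $\beta^*$ are i.i.d., any nonrandom window containing $t_0$ may be used instead.*

The probability in Corollary 1 is over both the data and the path. The increments need not be mixing or ergodic, and they need have no moments.

**Example 1** (Continued). For every Hölder function, (5) holds with intervals whose length is of the minimax order $T^{-\alpha/(2\alpha+1)}$. The Hölder constant is not used, and $b_t$ need not converge.

**Example 2** (Continued). For a random-walk level and the uniform kernel, squared bias and variance are asymptotically equal at the MSE-minimizing bandwidth (Nishi, 2024, Appendix B). Then $\tau_t\xrightarrow{d}N(0,2)$, and the usual 95% interval has limiting coverage 83.4%. Corollary 1 restores 95% at every $h=cT^{-1/2}$, also when a Lipschitz trend is added. The same algorithm handles stable and fractional paths at their optimal bandwidths.

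### 3.3 The admissible bandwidths

To treat all window lengths together, including $N=1$, define
$$F_T(z)=\frac1N\sum_{t\in I}P(\tau_t\le z\mid\beta),\qquad G_T(c)=\frac1N\sum_{t\in I}P(|\tau_t|\le c\mid\beta).$$
Thus $G_T(c)$ is the coverage that the critical value $c$ delivers on the realized path.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, and fix $\alpha>0$ and $q\in(0,1)$. Let $\mathcal P$ be the set of models (1) that satisfy Assumption 2 and whose path is type-a $\mathrm{TVP}(\alpha)$ and independent of $\{(x_t',\varepsilon_t)\}$. The following are equivalent.*

*(i) $Th^{2\alpha+1}=o((\log M)^{2\alpha})$.*

*(ii) Some estimator $\tilde F$ satisfies $\|\tilde F-F_T\|_\infty\xrightarrow{p}0$ under every member of $\mathcal P$.*

*(iii) Some statistic $\tilde c$ satisfies $G_T(\tilde c)\xrightarrow{p}1-q$ under every member of $\mathcal P$.*

*If (i) fails, no choice of $\hat c$ achieves (5) under every member of $\mathcal P$. For type-b paths, all of these statements hold with (i) replaced by $Th=o(T^{2\alpha})$.*

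For bounded $M$, condition (i) is undersmoothing. The optimal bandwidth is admissible exactly when $M\to\infty$. When $M$ is a power of $T$, the admissible range is
$$h=o\big(T^{-1/(2\alpha+1)}(\log T)^{2\alpha/(2\alpha+1)}\big).$$
For the type-b class, a longer window does not help. Necessity is proved in the *Gaussian location model*, where $x_t=v=1$ and the $\varepsilon_t$ are i.i.d. $N(0,1)$. The proof uses random paths, which Definition 1 permits. We do not claim the same threshold for a deterministic Hölder ball.

The next result explains the independence requirement.

**Proposition 1.** *Suppose Assumptions 1 and 3 hold and $\liminf Th^{2\alpha+1}>0$. For any $c,\eta>0$, the Gaussian location model admits a type-a $\mathrm{TVP}(\alpha)$ path, dependent on the errors, under which the data have exactly the same law as under $\beta\equiv0$, while*
$$\limsup_{T\to\infty}\max_{t\in I}P(|\tau_t|\le c)\le\eta .$$

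## 4 On Bandwidth Selection

The critical value itself signals when the smoothing error starts to matter. This suggests a stopping rule in the spirit of Lepski (1990).

**Algorithm 2.** Fix $\delta\in(0,1/3)$ and $\bar c>\Phi^{-1}(1-q/2)$. Take $N=\lfloor T^{1-\delta}\rfloor$, $\lambda=\sqrt{\log T}$ and
$$\mathcal H=\{2^k/T:\ k\in\mathbb N,\ T^\delta\le2^k\le T^{1-2\delta}\}.$$
Compute $\hat c(h)$ by Algorithm 1 for each $h\in\mathcal H$, on a common window that satisfies Assumption 3 for all of them. Let $\hat h$ be the largest $h\in\mathcal H$ such that $\hat c(h')\le\bar c$ for all $h'\le h$ in $\mathcal H$. If there is none, let $\hat h=\min\mathcal H$. Report the intervals for $\hat h$.

Confidence sets cannot adapt over a wide range of smoothness without a further restriction (Low, 1997; Cai et al., 2014). We use a stochastic analogue of the self-similarity conditions of Picard and Tribouley (2000) and Giné and Nickl (2010).

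**Assumption 5.** $h^\alpha/|B_t^{Th}|=O_p(1)$ along every sequence $h\in\mathcal H$ and $t\in I$.

**Theorem 3.** *Suppose Assumptions 1, 2 and 5 hold. Let the path be type-a $\mathrm{TVP}(\alpha)$ and independent of $\{(x_t',\varepsilon_t)\}$, where $\delta<2\alpha/(2\alpha+1)<1-2\delta$. Then*
$$\log\big(\hat h\,T^{1/(2\alpha+1)}\big)=O_p(1).$$
*The intervals of Algorithm 2 satisfy (5) and have length $O_p(T^{-\alpha/(2\alpha+1)})$ at every $t\in I$.*

*If, in addition, $\{(x_t',\varepsilon_t)\}$ and the increments of the path are strictly stationary and the window is drawn as in (6), then $P(v'\beta_{T,t_0}\in\mathrm{CI}_{t_0})\to1-q$.*

**Example 2** (Continued). We verify Assumption 5. For either walk, $B_t^n=T^{-\alpha}\sum_ic_i'u_i$, where $c_i=\sum_{j\ge i}Q_jw^n_{tj}$ for $i>t$ and $c_i=-\sum_{j<i}Q_jw^n_{tj}$ for $i\le t$. The $c_i$ are bounded, and at most $2n+1$ are nonzero. They change by $O(1/n)$ per step on each side of $t$, while $c_{t+1}-c_t=v+O(1/n)$. Hence a number of order $n$ of them are bounded away from zero. Assumption 5 follows from the Lindeberg theorem in the finite-variance case and from scaling in the stable case.

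For fractional Brownian motion with constant $Q_t$, the variable $h^{-\alpha}B_t^n$ is centered Gaussian. By the spectral representation, its variance tends to a positive multiple of $\int|\int K(x)e^{\mathrm iux}dx-1|^2|u|^{-2\alpha-1}du>0$.

## 5 Conclusion

Kernel inference on a rough coefficient path does not require undersmoothing. The smoothing error at one date cannot be estimated, but its distribution across nearby dates can, and (2) states exactly when. This yields exact coverage at the optimal rate: over a shrinking window for general paths, and at a given date for paths with stationary increments. The results are asymptotic. Our error bounds decay only logarithmically in $M$, and we have not studied finite-sample performance.

## Appendix A: Proofs of the Main Results

The letters $C$ and $\kappa$ denote positive constants whose values may change. In the lemmas they do not depend on $T$, the dates, the bandwidths or the path.

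Let $\mathcal F_a^b$ be the $\sigma$-fields of the underlying mixing sequence and $\mathsf a_k$ its mixing coefficients. Write $E_j=E[\,\cdot\mid\mathcal F_{-\infty}^j]$ and $X_j^{(k)}=E[X_j\mid\mathcal F_{j-k}^{j+k}]$. We use four standard inequalities.

* **Burkholder.** For martingale differences $X_j$ and $\nu\ge2$, $\|\sum X_j\|_\nu\le C_\nu(\sum\|X_j\|_\nu^2)^{1/2}$.
* **Mixing** (Davidson, 1994, Theorem 14.2). If $X$ is centered and $\mathcal F_{j+k}^\infty$-measurable, then $\|E_jX\|_2\le6\mathsf a_k^{1/2-1/r}\|X\|_r$.
* **Volkonskii and Rozanov (1959).** If $Y_1,\dots,Y_J$ have modulus at most one and are measurable with respect to successive index intervals at least $k$ apart, then $|E\prod Y_i-\prod EY_i|\le16J\mathsf a_k$.
* **Esseen** (Feller, 1971, Section XVI.3). If distribution functions $F_1,F_2$ have characteristic functions $\varphi_1,\varphi_2$, and $F_2$ has a density bounded by one, then $\|F_1-F_2\|_\infty\le\int_0^U|\varphi_1-\varphi_2|\,du/u+8/U$.

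Fix a small $\iota>0$ such that $\mathsf a_k^{1/2-1/r}\le Ck^{-1/2-\iota}$. Call a scalar sequence *regular* if it is centered, bounded in $L_r$, and satisfies $\|X_j-X_j^{(k)}\|_2\le Ck^{-1/2-\iota}$.

For small $\iota$, the entries of $\xi_j$ and $x_jx_j'-Q_j$ are regular. Indeed, replacing both factors of a product by their $\mathcal F_{j-k}^{j+k}$-conditional expectations gives an error that is bounded in $L_r$ and has size $-(r-1)/(r-2)$ in $L_1$. Interpolation raises the latter bound to the power $(r-2)/(2r-2)$ in $L_2$.

Parts (i) and (ii) of the first lemma are variants of the mixingale inequality of McLeish (1975).

**Lemma A.1.** *There is $\nu\in(2,3]$ such that, for regular $X$, integers $\ell\ge1$ and nonrandom $c_j$ with $|c|^2=\sum c_j^2$:*

*(i) $\|\sum c_jX_j\|_\nu+\|\sum c_jX_j^{(\ell)}\|_\nu\le C|c|$;*

*(ii) $\|\sum c_j(X_j-X_j^{(\ell)})\|_2\le C\ell^{-\iota}|c|$;*

*(iii) if $|c_j|\le1/L$ and at most $L$ of the $c_j$ are nonzero, then $E\|\sum c_j(\xi_j\xi_j'-S_j)\|\le CL^{-\kappa}$.*

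**Proof.** For a sequence $Y$ and $\nu\ge2$, let $\psi_k=\sup_j(\|E_{j-k}Y_j\|_\nu+\|Y_j-E_{j+k}Y_j\|_\nu)$. If $\psi_k\to0$, then
$$Y_j=(E_{j+1}-E_{j-1})Y_j+\sum_{k=1,2,4,\dots}\big\{(E_{j+2k}-E_{j+k})Y_j+(E_{j-k}-E_{j-2k})Y_j\big\}.$$
Each term in braces has norm at most $2\psi_k$ and is a martingale difference sequence as $j$ runs through a residue class modulo $k$. The first term is one modulo 2. Burkholder's inequality within classes and Cauchy–Schwarz across classes give
$$\Big\|\sum c_jY_j\Big\|_\nu\le C|c|\Big(\sup_j\|Y_j\|_\nu+\sum_{k=1,2,4,\dots}k^{1/2}\psi_k\Big).\tag{A.1}$$

First take $\nu=2$. Approximating $X_j$ by $X_j^{(\lfloor k/2\rfloor)}$ and applying the mixing inequality gives $\psi_k\le Ck^{-1/2-\iota}$ for $Y=X$. For $Y=X-X^{(\ell)}$ we have $\psi_k\le C\max(k,\ell)^{-1/2-\iota}$. This follows from the bound on $\|Y_j\|_2$ when $k<2\ell$. When $k\ge2\ell$, it follows from the bound for $X$ and the mixing inequality applied to $X_j^{(\ell)}$. Now (A.1) gives (ii).

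Both $X$ and $X^{(\ell)}$ therefore have $\psi_k\le Ck^{-1/2-\iota}$ in $L_2$, and both are bounded in $L_r$. By interpolation, $\psi_k\le Ck^{-1/2-\iota/2}$ in $L_\nu$ for $\nu>2$ close enough to 2. This gives (i).

For (iii), clip the entries of $\xi_j$ at $\pm L^{1/8}$. This changes each product of two entries by at most $CL^{-(r-2)/8}$ in $L_1$. A clipped product, centered and divided by $L^{1/4}$, is a uniformly bounded and uniformly Lipschitz function of $\xi_j$, so it is regular. By (i), the centered clipped sum has norm at most $CL^{1/4}L^{-1/2}$. ∎

**Lemma A.2.** *Let $a_j\in\mathbb R^p$ be nonrandom, with at most $L$ nonzero and $\|a_j\|\le RL^{-1/2}$, where $R\ge1$. Then*
$$\Big|E\exp\Big(\mathrm i\sum a_j'\xi_j\Big)-\exp\Big(-\tfrac12\sum a_j'S_ja_j\Big)\Big|\le CR^3L^{-\kappa}.$$

**Proof.** We use Bernstein's blocks. Put $\ell=\lceil L^{1/2}\rceil$. List the support of $a$ in increasing order, and cut the list into alternating large blocks of $\lceil L^{3/4}\rceil$ indices and small blocks of $3\ell$ indices. The last block may be shorter. There are $J\le2L^{1/4}$ large blocks. The small blocks contain at most $CL^{3/4}$ indices, so they contribute variance at most $CR^2L^{-1/4}$.

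Let $Y_i$ be the sum of $a_j'\xi_j^{(\ell)}$ over the $i$th large block. Lemma A.1(ii) and Assumption 2(b) give
$$\Big\|\sum a_j'\xi_j-\sum Y_i\Big\|_2\le CRL^{-\kappa},\qquad \Big|\sum a_j'S_ja_j-\sum EY_i^2\Big|\le CR^2L^{-\kappa}.$$
The $Y_i$ depend on index intervals at least $\ell$ apart. Hence
$$\Big|Ee^{\mathrm i\sum Y_i}-\prod Ee^{\mathrm iY_i}\Big|\le16J\mathsf a_\ell\le CL^{-1/4}.$$
Taylor expansion gives $|Ee^{\mathrm iY_i}-e^{-EY_i^2/2}|\le CE|Y_i|^\nu$. By Lemma A.1(i), these errors sum to at most $CJ(R^2L^{-1/4})^{\nu/2}\le CR^3L^{-(\nu-2)/8}$. Adding the bounds proves the lemma. ∎

For large $k$, we have $\sum_jK^k_{tj}=1+O(1/k)$, so the eigenvalues of $\Omega_t^k$ are bounded above and away from zero. Consequently $s_t^2\asymp1/n$ and $|B_t^k|\le C\omega_t(k;\theta)$. Define
$$Z_t=\frac1{s_t}\sum_jw_{tj}^{n\prime}\xi_j,\qquad W_t=\frac1{s_t}\sum_j(w^n_{tj}-w^m_{tj})'\xi_j,\qquad V_t=EW_t^2,\qquad\tilde b_t=\frac{B_t^n-B_t^m}{s_t}.$$
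Then $EZ_t^2=1$, $V_t\le C\lambda$, and
$$|b_t|\le C\sqrt n\,\omega_t(n;\theta),\qquad|\tilde b_t-b_t|\le C\sqrt n\,\omega_t(m;\theta).\tag{A.2}$$

**Lemma A.3.** *There are $d_0>0$ and $\kappa_0\in(0,1/2]$ with the following property. Let $\theta$ be nonrandom, $t\in[n+1,T-n]$, and $\max\{m^{-\kappa_0},\omega_t(n;\theta)\}\le d\le d_0$. On an event of probability at least $1-Cd^{1/4}$, for every $g$ with $\sqrt n\,\omega_t(n;g)\le d$,*
$$\tau_t=\rho\,(b_t+Z_t+r_1),\qquad D_t=\rho\,(\tilde b_t+W_t+r_2),\tag{A.3}$$
*where $\rho=s_t/\hat s_t\in[1/2,2]$ and*
$$|\rho-1|+|r_1|+|r_2|+|\hat V_t-V_t|\le C\lambda d^{1/2}.\tag{A.4}$$

**Proof.** Drop the subscript $t$ from weights and matrices. Adding a constant vector to the path changes none of $\tau_t,D_t,\hat s_t,\hat V_t$, so we may assume $g_t=0$.

For $k\in\{m,n\}$, put $\bar\theta^k=(\Omega^k)^{-1}\sum K_j^kQ_j\theta_j$. Then $v'(\bar\theta^k-\theta_t)=B_t^k$, and $\|\theta_j-\bar\theta^k\|\le Cd$ for $|j-t|\le n$. Since $\sum K_j^kQ_j(\theta_j-\bar\theta^k)=0$,
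$$\hat\beta_t^k-\bar\theta^k=(\hat\Omega^k)^{-1}\sum_jK_j^k\big\{\xi_j+(x_jx_j'-Q_j)(\theta_j-\bar\theta^k)+x_jx_j'g_j\big\}.$$

For $k,l\in\{m,n\}$, let $c_j^{kl}=\max(k,l)K_j^kK_j^l$. These weights are at most $C/\min(k,l)$, and at most $3\min(k,l)$ of them are nonzero. By Lemma A.1, for small $\kappa_0$, each of
$$\|\hat\Omega^k-\Omega^k\|,\qquad\sqrt k\,\Big\|\sum K_j^k(x_jx_j'-Q_j)(\theta_j-\bar\theta^k)\Big\|,\qquad\Big\|\sum c_j^{kl}(\xi_j\xi_j'-S_j)\Big\|$$
has expectation at most $Cd$. Each of
$$\sqrt k\,\Big\|\sum K_j^k\xi_j\Big\|,\qquad\sum c_j^{kl}\big(\|x_j\|^4+\|\xi_j\|^2\big)$$
has expectation at most $C$. By Markov's inequality, with probability at least $1-Cd^{1/4}$, the first three quantities are at most $d^{3/4}$ and the last two at most $d^{-1/4}$, for all $k,l$. We work on this event.

For small $d_0$, $\|(\hat\Omega^k)^{-1}-(\Omega^k)^{-1}\|\le Cd^{3/4}$. Also $\|\sum K_j^kx_jx_j'g_j\|\le\operatorname{tr}(\hat\Omega^k)\,dn^{-1/2}$. Therefore
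$$\Big|v'(\hat\beta_t^k-\theta_t)-B_t^k-\sum w_j^{k\prime}\xi_j\Big|\le Ck^{-1/2}d^{1/2},$$
which bounds $r_1$ and $r_2$.

Because $n^{-1/2}\le d$, we also have $\|\beta_{T,j}-\hat\beta_t\|\le Cd^{3/4}$ for $|j-t|\le n$. Thus $\hat\xi_j=x_j(y_j-x_j'\hat\beta_t)$ satisfies
$$\|\hat\xi_j\hat\xi_j'-\xi_j\xi_j'\|\le Cd^{3/4}(\|x_j\|^4+\|\xi_j\|^2).$$
It follows that $\|\sum c_j^{kl}(\hat\xi_j\hat\xi_j'-S_j)\|\le Cd^{1/2}$, and hence
$$\Big|\hat\sigma_t^{kl}-\sum w_j^{k\prime}S_jw_j^l\Big|\le Cd^{1/2}/\max(k,l).$$
Since $s_t^2\asymp1/n$ and $V_t\le C\lambda$, this gives $|\rho-1|\le Cd^{1/2}$ and $|\hat V_t-V_t|\le C\lambda d^{1/2}$. ∎

We record a consequence for a single date. Suppose $n\ge T^\delta$ and $\theta$ is independent of the regressors and errors. Suppose also that $\sqrt n\,\omega_t(n;\theta)=O_p((\log T)^a)$ for some $a$, and that $\sqrt n\,\omega_t(n;g)=O_p(T^{-\delta})$. Apply Lemma A.3 conditionally on $\theta$, with $\lambda=1$ and $d$ a small negative power of $T$. Together with (A.2) and Lemma A.2, this gives
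$$\tau_t=b_t+Z_t+o_p(1),\qquad\hat s_t/s_t\xrightarrow{p}1,\qquad Z_t\xrightarrow{d}N(0,1),\tag{A.5}$$
where $Z_t$ is independent of $\theta$.

**Lemma A.4.** *For each $\delta_1>0$ there are $\eta_0,C,\kappa>0$ with the following property. Suppose that*

* *$n\ge M^{\delta_1}$ and $1\le\lambda\le\eta_0\log M$;*
* *$\theta$ is nonrandom, and $\omega_t(n;\theta)\le M^{-\delta_1}$ for all but a fraction $M^{-\delta_1}$ of $t\in I$;*
* *$\sqrt n\max_{t\in I}\omega_t(n;g)\le M^{-\delta_1}$ surely.*

*Then there is $\mathcal R\ge0$ with $E\mathcal R\le CM^{-\kappa}$ such that*
$$\|\hat F-\bar F\|_\infty+\|F^e-\bar F\|_\infty\le\mathcal R+\frac CU+\frac CN\sum_{t\in I}\min\Big\{1,\ \sqrt n\,\omega_t(m;\theta)+\frac{\sqrt n\,\omega_t(n;\theta)}{\bar z}\Big\}.\tag{A.6}$$

**Proof.** Put $A=\bar z\lambda U\exp(\lambda U^3/2)$. We have $\log M\ge1/\eta_0$, $U\ge\eta_0^{-1/4}$ and $\lambda U^3\le\eta_0^{1/4}\log M$. Hence $\log A/\log M$ is as small as we wish when $\eta_0$ is small. It suffices to bound each contribution to $E\mathcal R$ by $CA^CM^{-\kappa}$, with $C$ and $\kappa$ independent of $\eta_0$. We may assume $V_t\le\lambda U$.

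*Step 1: averaging.* Let $Y_t$ be $Z_t$ for all $t$, or $W_t$ for all $t$. Put $\Delta_t(u)=e^{-\mathrm iuY_t}-e^{-u^2EY_t^2/2}$. We claim that, for nonrandom functions $c_t(u)$ of modulus at most one,
$$E\int_0^U\Big|\frac1N\sum_{t\in I}c_t(u)\Delta_t(u)\Big|\frac{du}u\le CA^2M^{-\kappa}.\tag{A.7}$$
The variable $Y_t$ is a linear form in $\{\xi_j:|j-t|\le n\}$ with coefficients of norm at most $C\lambda n^{-1/2}$. If $|t-t'|>2n$, then $Y_t$ and $Y_{t'}$ are uncorrelated. Apply Lemma A.2 to $uY_t$, $uY_{t'}$ and $u(Y_t-Y_{t'})$, with $R=C\lambda U$. Expanding the product gives
$$\big|E\Delta_t(u)\overline{\Delta_{t'}(u)}\big|\le CA^3n^{-\kappa}.$$
The other pairs $(t,t')$ form a fraction at most $C/M$ of all pairs, and $|\Delta_t|\le2$. The average in (A.7) therefore has $L_1$ norm at most $CA^{3/2}M^{-\kappa}$.

Its $L_1$ norm is also at most $Cu\sqrt\lambda$, because $E|\Delta_t(u)|\le2u\|Y_t\|_2$. Integrating the geometric mean of the two bounds against $du/u$ proves (A.7).

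*Step 2: linearizing $\hat F$.* For $0\le V\le\lambda U$, the function $e^{u^2(V-1)/2}$ is monotone on $[0,U]$ and bounded by $\exp(\lambda U^3/2)$. Integrals of $\sin(uy)/u$ over subintervals of $[0,U]$ are uniformly bounded, and those of $\cos(uy)$ are at most $\min(U,2/|y|)$ in absolute value. The second mean value theorem, with a direct bound for $\partial_V\Psi$, gives
$$|\Psi|+(1+|y|)|\partial_y\Psi|+|\partial_V\Psi|\le CA^2 .$$
Let $|z|\le\bar z$ and $\rho\in[1/2,2]$. For every real $a$ we have $|a|\le2(\bar z+|z-\rho a|)$, and so $|\partial_\rho\Psi(z-\rho a,V)|\le CA^3$. This bound does not depend on the size of $a$.

Apply Lemma A.3 with $d=M^{-\delta_1\kappa_0/2}$, which is allowed because $m\ge M^{\delta_1/2}$ for small $\eta_0$. Let $\Pi$ be the fraction of dates at which its hypothesis on $\theta$ fails or its event does not occur. Then $E\Pi\le Cd^{1/4}$. Capping $\hat V_t$ does not increase its distance from $V_t$. Hence
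$$\sup_{|z|\le\bar z}\Big|\hat F(z)-\frac1N\sum_{t\in I}\Psi(z-\tilde b_t-W_t,V_t)\Big|\le CA^4(d^{1/2}+\Pi).$$

*Step 3: removing the noise.* With $Y_t=W_t$,
$$\Psi(z-\tilde b_t-W_t,V_t)-\Psi(z-\tilde b_t,0)=\frac1\pi\operatorname{Im}\int_0^Ue^{\mathrm iuz}e^{-\mathrm iu\tilde b_t}e^{u^2(V_t-1)/2}\Delta_t(u)\frac{du}u .$$
By (A.7), the supremum over $z$ of the absolute average of these terms has expectation at most $CA^3M^{-\kappa}$. Fourier inversion gives $|\Psi(y,0)-\Phi(y)|\le1/U$. By (A.2), replacing $\tilde b_t$ with $b_t$ inside $\Phi$ costs at most $C\min\{1,\sqrt n\,\omega_t(m;\theta)\}$. This bounds $\hat F-\bar F$ on $[-\bar z,\bar z]$.

*Step 4: the empirical distribution.* Let $F^\circ$ be the empirical distribution function of $\{b_t+Z_t\}_{t\in I}$. Esseen's inequality and (A.7) with $Y_t=Z_t$ bound $\|F^\circ-\bar F\|_\infty$ by $8/U$ plus a term with expectation at most $CA^2M^{-\kappa}$.

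When (A.3) holds, $\tau_t\le z$ is equivalent to $b_t+Z_t\le z/\rho-r_1$. By (A.4), for $|z|\le\bar z$,
$$F^\circ(z-CAd^{1/2})-\Pi\le F^e(z)\le F^\circ(z+CAd^{1/2})+\Pi .$$
Since $\bar F$ is 1-Lipschitz, this bounds $F^e-\bar F$ on $[-\bar z,\bar z]$.

*Step 5: tails.* By Markov's inequality,
$$\bar F(-\bar z)+1-\bar F(\bar z)\le\frac1N\sum_{t\in I}\min\{1,(1+|b_t|)/\bar z\}.$$
Together with (A.2), $\bar z\ge U$, the definition of $\hat F$ and the monotonicity of $F^e$, this extends both bounds to all $z$. ∎

Put $\bar G(c)=\bar F(c)-\bar F(-c)$. This function is continuous and strictly increasing, with $\bar G(0)=0$. The definition of $\hat c$ therefore implies
$$|\bar G(\hat c)-(1-q)|\le2\|\hat F-\bar F\|_\infty .\tag{A.8}$$
Continuity of $\bar F$ also gives
$$\sup_{c\ge0}\Big|\frac1N\sum_{t\in I}1\{|\tau_t|\le c\}-\bar G(c)\Big|\le2\|F^e-\bar F\|_\infty .\tag{A.9}$$

**Proof of Theorem 1.** The condition on $\lambda$ forces $M\to\infty$ and $U\to\infty$. Also $M\le T$ for large $T$. For any $t_1\in I$,
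$$\max_{t\in I}\omega_t(n;\beta^\circ)\le2\omega_{t_1}(N+n;\beta^\circ)=O_p(T^{-\alpha\delta}).$$
The dates within distance $n$ of a break form a fraction $O_p(1/M)$ of $I$. Thus, for small $\delta_1$, the conditions of Lemma A.4 on $\theta$ and $g$ hold with probability tending to one. Replace $g$ by zero when its condition fails, and apply the lemma conditionally on $\theta$.

Uniformly in $t$, Definition 1 and (3) give
$$\sqrt n\,\omega_t(m;\beta^\circ)=O_p(\sqrt\Lambda\,\lambda^{-\alpha})=o_p(1),\qquad\sqrt n\,\omega_t(n;\beta^\circ)=O_p(\sqrt\Lambda)=o_p((\log M)^\alpha)=o_p(\bar z).$$
The summands in (A.6) are bounded by one, so the last term there is $o_p(1)$. This proves (4). Then (5) follows from (A.8) and (A.9).

If $\Lambda=O(1)$, then (A.2) shows that $\lim_{c\to\infty}\limsup_TE[1-\bar G(c)]=0$. By (A.8), $\hat c=O_p(1)$. At a date away from the breaks, (A.5) gives $\hat s_t=O_p(n^{-1/2})$. The statement on length follows. ∎

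**Proof of Corollary 1.** Let $b_t^*$ be $b_t$ computed from $\beta^*$. Since $Q_t$ and $S_t$ are constant, $b_t^*$ is strictly stationary in $t$. Also $\max_t|b_t-b_t^*|\to0$. Put $H(c,b)=\Phi(c-b)-\Phi(-c-b)$. For small $\eta>0$, define $c^\pm(I)$ by
$$\frac1N\sum_{t\in I}H(c^\pm(I),b_t^*)=1-q\pm\eta .$$
Theorem 1 holds along every sequence of windows, and hence for the random window. By (A.8), $c^-(I)\le\hat c\le c^+(I)$ with probability tending to one. The variable $Z_{t_0}$ is independent of $(\beta^*,J)$, so (A.5) gives
$$P(|\tau_{t_0}|\le c^\pm(I))=EH(c^\pm(I),b^*_{t_0})+o(1).$$
Given $J$, the date $t_0$ is the $J$th element of $I$. Shift $I$ to a fixed window $I_0$ and average over $J$. By stationarity,
$$EH(c^\pm(I),b^*_{t_0})=E\,\frac1N\sum_{t\in I_0}H(c^\pm(I_0),b_t^*)=1-q\pm\eta .$$
Letting $\eta\downarrow0$ proves the first claim.

With i.i.d. increments, define nonrandom $c^\pm$ by $EH(c^\pm,b_t^*)=1-q\pm\eta$. The sequence $b_t^*$ is $2n$-dependent, so Chebyshev's inequality gives $\bar G(c^\pm)=1-q\pm\eta+o_p(1)$ for any nonrandom window. Again $c^-\le\hat c\le c^+$ with probability tending to one, and (A.5) finishes the proof. ∎

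**Proof of Theorem 2: sufficiency.** First suppose $\Lambda\to0$ in the type-a case, or $n=o(T^{2\alpha})$ in the type-b case. By (A.2) and (A.5), $\tau_t=Z_t+o_p(1)$ uniformly in $t$, where $Z_t$ is independent of the path and asymptotically standard normal. Hence $\|F_T-\Phi\|_\infty\xrightarrow{p}0$. Take $\tilde F=\Phi$ and $\tilde c=\Phi^{-1}(1-q/2)$.

Next suppose (i) holds in the type-a case and $M\to\infty$. Then
$$\lambda=\big(\max\{1,\Lambda^{1/(2\alpha)}\}\log M\big)^{1/2}$$
satisfies the conditions of Theorem 1. Since $F_T=E[F^e\mid\beta]$ and $\bar F$ is a function of the path, $E\|F_T-\bar F\|_\infty\le E\|F^e-\bar F\|_\infty\to0$. By (4) and (A.8), we may take $\tilde F=\hat F$ and $\tilde c=\hat c$.

In general, let $\vartheta_T=\Lambda/(\log M)^{2\alpha}\to0$. Along those $T$ with $(\log M)^{2\alpha}\le\vartheta_T^{-1/2}$, we have $\Lambda\to0$. Along the others, $M\to\infty$. Use the first construction on the former set and the second on the latter. ∎

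**Proof of Theorem 3.** Put $h_\alpha=T^{-1/(2\alpha+1)}$, and take any $L_T\to\infty$ with $L_T\le\log\log T$. For large $T$ there are grid points
$$h_-\in\big(h_\alpha/(2L_T),\,h_\alpha/L_T\big],\qquad h_+\in\big(L_Th_\alpha/2,\,L_Th_\alpha\big].$$
Write $n_\pm=Th_\pm$.

Throughout the grid, $T^\delta\le M\le T$. As in the proof of Theorem 1, the conditions of Lemma A.4 hold for all grid points simultaneously, with probability tending to one. There are $O(\log T)$ grid points, so the largest remainder $\mathcal R$ is $o_p(1)$. For $h\le h_+$, each summand in (A.6) is at most
$$\min\Big\{1,\ \sqrt{n_+}\,\omega_t(n_+/\lambda;\beta)+\sqrt{n_+}\,\omega_t(n_+;\beta)\,e^{-\sqrt{\delta\log T}}\Big\}.$$
This is $o_p(1)$ uniformly in $t$, because $L_T^{2\alpha+1}=o(\lambda^{2\alpha})$. Hence (4) and (5) hold with the errors maximized over $h\in\mathcal H$, $h\le h_+$.

For all $h\le h_-$, we have $|b_t|\le C\sqrt{n_-}\,\omega_t(n_-;\beta)=o_p(1)$. Thus $\bar F\to\Phi$ and $\hat c(h)\to\Phi^{-1}(1-q/2)<\bar c$ in probability, uniformly over these $h$.

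At $h_+$, Assumption 5 and $n_+h_+^{2\alpha}\to\infty$ imply $|b_t|\xrightarrow{p}\infty$ uniformly in $t$. Hence $\bar G(\bar c)\xrightarrow{p}0$, and (A.8) gives $P(\hat c(h_+)>\bar c)\to1$.

It follows that $P(h_-\le\hat h<h_+)\to1$, which proves (5) at $\hat h$. Since $L_T$ may diverge arbitrarily slowly, $\log(\hat h/h_\alpha)=O_p(1)$. With probability as close to one as desired, $\hat h$ is therefore one of a bounded number of grid points of order $h_\alpha$, and (A.5) applies to each. Since $P(\hat c(\hat h)\le\bar c)\to1$, the length bound follows.

Finally, the coverage indicators are functions of the regressors, the errors and the increments of the path, and these functions commute with time shifts. Under the stationarity hypothesis, shift the window (6) to a fixed window and average over $J$. The coverage probability at $t_0$ then equals the expectation of the left side of (5), which tends to $1-q$. ∎

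## Appendix B: Proofs of the Impossibility Results

We work in the Gaussian location model. There $s_t=s\asymp n^{-1/2}$ does not depend on $t$. Given an integer $1\le\ell\le T$, cut $\mathbb Z$ into blocks of length $\ell$ with a uniformly random offset, independent of the errors. Let $k(t)$ index the block containing $t$.

**Lemma B.1.** *Suppose $E|\zeta_k|^{1/\alpha}\le C$ conditionally on the offset, and $|\sigma_T|\le C(\ell/T)^\alpha$. Then $\beta_{T,t}=\sigma_T\zeta_{k(t)}$ is type-a $\mathrm{TVP}(\alpha)$.*

**Proof.** Clearly $\beta_{T,t}=O_p(1)$. Let $w=a_T/\ell$. The dates within $a_T$ of $t$ lie in a single block with probability at least $1-2w$, and they always meet at most $2w+2$ blocks. For $R\ge1$, Markov's inequality gives
$$P\big(\omega_t(a_T;\beta)>R|\sigma_T|w^\alpha\big)\le\min\Big\{2w,\ \frac{C(2w+2)}{R^{1/\alpha}w}\Big\}\le CR^{-1/(2\alpha)}.$$
Since $|\sigma_T|w^\alpha\le C(a_T/T)^\alpha$, the claim follows. ∎

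**Lemma B.2.** *For any $a,\eta>0$, there are symmetric probability measures $\pi_0,\pi_1$ with $\pi_0(\{0\})\ge1-\eta$ and $\pi_1(\{-a,a\})\ge1-\eta$. They can be chosen to have either of the following properties.*

*(a) All their moments are finite, and their characteristic functions agree on some interval $[-u_0,u_0]$, $u_0>0$.*

*(b) They have compact support, and their moments agree up to a prescribed order $k_0$.*

**Proof.** For (a), let $\psi$ be a real even Schwartz function whose Fourier transform $\hat\psi$ equals one on $[-1,1]$. For (b), let $\psi$ be smooth, even and compactly supported, with integral one and vanishing moments of orders $1,\dots,k_0$.

With $\delta_x$ the unit mass at $x$, let $\chi=\delta_0-(\delta_a+\delta_{-a})/2$. Let $f$ be the convolution of $\chi$ with $R^{-1}\psi(\cdot/R)$. Then $\int f=0$ and $\int|f|\le(a/R)\int|\psi'|$. For large $R$, the positive and negative parts $f_\pm$ have a common mass $\eta'\le\eta$. Define
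$$\pi_0=\frac{\delta_0+f_-\,dx}{1+\eta'},\qquad\pi_1=\frac{(\delta_a+\delta_{-a})/2+f_+\,dx}{1+\eta'}.$$
The Fourier transform of $\pi_0-\pi_1$ is $\hat\chi(u)\{1-\hat\psi(Ru)\}/(1+\eta')$. In case (a) it vanishes for $|u|\le1/R$. In case (b) its derivatives of order at most $k_0$ vanish at zero. ∎

**Proof of Theorem 2: necessity.** Let $q_0=\min(q,1-q)/2$ and fix $0<\eta<q_0/10$. Choose $c_0$ with $2\Phi(-c_0/2)\le\eta$, and take $\pi_0,\pi_1$ from Lemma B.2 with $a=2c_0$.

Define two models $P_0,P_1$ by $\beta_{T,t}=s\zeta_{k(t)}$. Given the offset, the $\zeta_k$ are independent of one another and of the errors. Under $P_i$, they have law $\pi_i$ on blocks that meet $I$ and law $\pi_0$ on the other blocks. We use these paths along a subsequence on which (i) is violated, and the zero path for other $T$.

*Step 1: the type-a case.* Along the subsequence, $\Lambda\ge c_1(\log M)^{2\alpha}$ with $c_1>0$. Use Lemma B.2(a) and
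$$\ell=\lfloor n/(L\log M)\rfloor,$$
where $L$ is a large constant. The quantity $n(\ell/T)^{2\alpha}\sim\Lambda/(L\log M)^{2\alpha}$ is bounded away from zero. Thus $s=O((\ell/T)^\alpha)$, and both models belong to $\mathcal P$ by Lemma B.1.

Condition on the offset, which has the same law in both models. The laws of the data differ only on the blocks meeting $I$. These blocks lie within the sample, and there are at most $N/\ell+2\le CLM\log M$ of them. On each, the standardized block mean is sufficient for $\zeta_k$. It has the form $\sigma\zeta_k+N(0,1)$, with $\sigma^2=s^2\ell\le C/(L\log M)$.

Let $f$ be the difference of its two densities. The Fourier transform of $f$ vanishes for $|u|\le u_0/\sigma$ and is bounded by $2e^{-u^2/2}$. Hence $\|f\|_\infty\le C\exp\{-u_0^2/(2\sigma^2)\}$. Both densities have bounded second moments, so $\int|f|\le2R\|f\|_\infty+C/R^2$ for every $R>0$. Optimizing over $R$ gives
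$$\int|f|\le C\|f\|_\infty^{2/3}\le CM^{-\kappa L},$$
with $C$ and $\kappa$ independent of $L$. The total variation distance between the laws of the data is therefore at most $CLM^{1-\kappa L}\log M$. For large $L$ this is at most $\eta$, uniformly in $M\ge2$.

*Step 2: the type-b case.* Along the subsequence, $s=O(T^{-\alpha})$. Use $\ell=1$ and Lemma B.2(b), with $\alpha(k_0+1)>1$. Both paths are bounded by $Cs$, so they are type-b $\mathrm{TVP}(\alpha)$. Expand the shifted normal density in $L_1(\mathbb R)$ to order $k_0$. Since the moments agree, the two laws of a single $y_t$ are within $Cs^{k_0+1}$ in total variation. The laws of the data are within $CTs^{k_0+1}\to0$.

*Step 3: separation.* In both cases, (A.5) applies and gives, uniformly in $t\in I$,
$$\tau_t=-\zeta_{k(t)}+\sum_jw^n_{tj}\zeta_{k(j)}+Z_t+o_p(1),\qquad Z_t\sim N(0,1).$$
The weights are nonnegative and sum to one, and each block carries weight at most $C\ell/n$. The sum is thus centered with variance at most $C\ell/n$. In the type-b case this tends to zero, and in the type-a case it is at most $C/L$. Enlarging $L$ if necessary, the sum exceeds $c_0/4$ in absolute value with probability at most $\eta$. For large $T$ and all $t\in I$ it follows that
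$$P_0(|\tau_t|<c_0)\ge1-4\eta,\qquad P_1(|\tau_t|\le c_0)\le4\eta .\tag{B.1}$$

Let $G(c)$ be either $G_T(c)$ or $N^{-1}\sum_{t\in I}1\{|\tau_t|\le c\}$. By (B.1) and Markov's inequality,
$$P_0\{G(c_0)\le1-q_0\}\le4\eta/q_0,\qquad P_1\{G(c_0)\ge q_0\}\le4\eta/q_0 .$$
Suppose $G(\tilde c)\xrightarrow{p}1-q$ in both models. The function $G$ is nondecreasing and $q_0<1-q<1-q_0$, so
$$P_0(\tilde c\ge c_0)+P_1(\tilde c<c_0)\le8\eta/q_0+o(1).$$
By Step 1 or Step 2, the left side is at least $1-\eta$ for large $T$. This contradicts $\eta<q_0/10$. Hence (iii) and (5) are impossible.

If (ii) held, the test that selects $P_1$ when $\tilde F(c_0)-\tilde F(-c_0)<1/2$ would satisfy the same error bound, by (B.1) and Markov's inequality. This gives the same contradiction. ∎

**Proof of Proposition 1.** Let the errors be indexed by $\mathbb Z$, and take $\ell=\lfloor n/L\rfloor$ for a constant $L$. Put
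$$\zeta_k=\ell^{-1/2}\sum_{j:\,k(j)=k}\varepsilon_j,\qquad\beta_{T,t}=-2\ell^{-1/2}\zeta_{k(t)} .$$
Since $\ell(\ell/T)^{2\alpha}\sim\Lambda L^{-2\alpha-1}$ is bounded away from zero, Lemma B.1 shows that the path is type-a $\mathrm{TVP}(\alpha)$.

Within each block, $y$ is obtained from $\varepsilon$ by subtracting twice the block mean. This map is an orthogonal reflection. Hence the $y_t$ are i.i.d. $N(0,1)$, exactly as under $\beta\equiv0$. Applying (A.5) to the zero path shows that the statistics $\hat\beta_t$ and $\hat s_t$ satisfy $\hat\beta_t/\hat s_t\xrightarrow{d}N(0,1)$ and $\hat s_t/s\xrightarrow{p}1$, whatever the value of $L$.

On the other hand, $\beta_{T,t}/s$ is centered normal with variance $4/(\ell s^2)\ge L/C$. Since $\tau_t=\hat\beta_t/\hat s_t-\beta_{T,t}/\hat s_t$, for every $R>0$,
$$\limsup_{T\to\infty}\max_{t\in I}P(|\tau_t|\le c)\le2\Phi(-R)+C(c+R)L^{-1/2}.$$
Choose $R$ large, and then $L$. ∎
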